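# A Trade-off between the Two Oracles for Fractional Packing in Ideal Clutters

Claude

*Autonomous unpublished manuscript*

**Abstract**

Matsuoka's scheme computes an optimal fractional packing in an ideal clutter on $n$ vertices with $n$ minimizations for the clutter and $n^2$ minimizations for its blocker. This paper proves a lower bound relating the two counts. There is a constant $\delta>0$ such that every algorithm with $b\le \delta n-1$ minimizations for the blocker needs $\Omega(n\log (n/(b+1)))$ minimizations for the clutter. Thus a linear number of the latter is possible only with $\Omega(n)$ of the former. The bound holds for randomized algorithms with unlimited computation, already for the edge sets of bipartite graphs with integral vertex capacities. For bipartite graphs with arbitrary capacities it is tight whenever $b\le n^{1-\varepsilon}$ for a fixed $\varepsilon>0$: then $\Theta(n\log n)$ minimizations for the clutter are necessary and sufficient.

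## 1 Introduction

Let $\mathcal C=(V,\mathcal E)$ be a *clutter*, that is, a family $\mathcal E$ of pairwise incomparable subsets, called *edges*, of a set $V$ of $n$ *vertices*. A *cover* is a vertex set meeting every edge. The inclusionwise minimal covers form the edge set $\mathcal B$ of the *blocker*. Given a capacity function $w\in\mathbb R^V_+$, a *fractional packing* is a vector $y\in\mathbb R_+^{\mathcal E}$ with $\sum_E y_E\chi_E\le w$, and it is *optimal* if it maximizes $\sum_E y_E$. This sum never exceeds

$$\tau(w)=\min\{w(B)\mid B\in\mathcal B\}.$$

The clutter is *ideal* if the bound is attained for every $w$.

Matsuoka [12] extended the packing algorithms of Gabow and Manu [6] and Barahona [2] to all ideal clutters. His scheme accesses the clutter through two subroutines: **Oracle MINC** minimizes a nonnegative vertex cost over $\mathcal E$, and **Oracle MINB** does the same over $\mathcal B$. It calls the first at most $n$ times and the second at most $n^2$ times. The first count is no larger than the number of edges that an optimal packing may need. It is natural to ask how many calls to Oracle MINB can be saved while keeping this count linear, and whether that oracle is needed at all.

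In this paper, we show that a linear number of them must remain. Suppose that an algorithm finds an optimal packing with probability at least $2/3$, using in expectation $b$ calls to Oracle MINB and $c$ calls to Oracle MINC. We prove that, for an absolute constant $\delta>0$,

$$b+1\le\delta n\quad\Longrightarrow\quad c\ \ge\ \delta\, n\log\frac{n}{b+1}. \qquad (1)$$

The algorithm may choose its queries freely, and it may output edges that no oracle has returned. The hard clutters are edge sets of bipartite graphs, with integral capacities of $O(\log^2(n/(b+1)))$ bits. On bipartite graphs Matsuoka's scheme calls each oracle $O(n)$ times. By (1), this total is optimal up to a constant factor, and reducing the calls to Oracle MINB to $o(n)$ makes the total superlinear.

For bipartite graphs with arbitrary capacities, we also show that $O(n\log n)$ calls to Oracle MINC suffice without Oracle MINB, when computation between calls is not counted. Hence (1) is tight on this class for $b\le n^{1-\varepsilon}$, with $\varepsilon>0$ fixed. For $b=0$ the lower bound holds even for computing the number $\tau(w)$. In the language of column generation, a maximum transportation problem takes $\Theta(n\log n)$ pricing steps, each returning one cheapest column, under the best possible choice of prices.

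The closest earlier results concern bipartite matching with unit capacities. Blikstad, van den Brand, Efron, Mukhopadhyay and Nanongkai [4] showed that the center-of-gravity method finds a maximum matching after generating $O(n\log n)$ edges. Jiang [10] obtained a bound of the same order for minimizing convex functions with $0/1$ minimizers through a separation oracle. Our upper bound is a short variant of these results, included to show tightness.

On the side of lower bounds, Beniamini and Nisan [3] proved that deterministic matching algorithms need $\Omega(n\log n)$ OR queries. An OR query returns one bit, and simulating Oracle MINC by binary search takes $O(\log n)$ of them. Their result therefore yields only $\Omega(n)$ calls in our model. For Nisan's demand queries [14], the lower bound recorded in [4] is also linear; see [13] for algorithms with few rounds. Klein and Young [11] and Diakonikolas and Kornowski [5] gave oracle lower bounds for approximating general packing and covering programs. We know of no earlier superlinear lower bound on calls to Oracle MINC for ideal clutters, and of no earlier trade-off between the two oracles.

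Our construction borrows two ideas from lower bounds for graph streams. One is to encode set intersection by paths, as in Guruswami and Onak [9]. The other is to hide a relevant subinstance among irrelevant ones, as in [1, 7]. A difficulty in our model is that one returned edge can locate a vertex at all depths of a recursive construction at once. To overcome it, we place every vertex in many overlapping subinstances. The absence of a single arc decides which of them are relevant, and the capacities prevent the others from offering shortcuts.

Section 2 fixes the model and translates packings into flows. Section 3 constructs the hard networks and bounds the number of arcs that must be seen in them. Section 4 applies this bound to the two oracles.

## 2 Preliminaries

This section describes the model and reduces calls to Oracle MINC to simpler queries. Logarithms are to base 2.

The edge set of a bipartite graph is an ideal clutter, since its incidence matrix is totally unimodular [15]. An algorithm is given $V$, the bipartition and $w$, but not the edges. It may call either oracle with any vector in $\mathbb R^V_+$. Ties are broken by a fixed linear order on the subsets of $V$. The algorithm may be randomized, and it must be correct with probability at least $2/3$ for every graph. Numbers of calls are expectations over its random choices, maximized over the graph.

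A *network* is a directed graph whose nodes are *sources*, *sinks* and *hubs*. Sources and sinks are called *terminals*. Every arc goes from a source to a sink, from a source to a hub, or from a hub to a sink. Sources have positive integral supplies and sinks have positive integral demands, with a common total $W$. A *flow* is a nonnegative function on the arcs that meets all supplies and demands exactly and is conserved at the hubs.

With a network $N$ we associate a bipartite graph $G(N)$. Its left side consists of the sources and a vertex $x^+$ for each hub $x$. Its right side consists of the sinks and a vertex $x^-$ for each hub $x$. Arcs $(s,t)$, $(s,x)$ and $(x,t)$ give the edges $st$, $sx^-$ and $x^+t$. Each hub also gives the edge $x^+x^-$. The capacity of a terminal is its supply or demand, and $x^+$ and $x^-$ have capacity $W$.

A flow sends at most $W$ units through a hub $x$. By putting the rest of the capacity on $x^+x^-$, we obtain a packing that saturates every vertex. Conversely, every saturating packing gives a flow. Hence, if $N$ has a flow, the optimal packings of $G(N)$ correspond exactly to the flows of $N$.

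**Lemma 2.1.** *Suppose that each node $x$ has a level $\pi(x)$, that no arc goes to a higher level, and that each level has equal total supply and demand. Then every flow vanishes on the arcs joining different levels.*

*Proof.* For a flow $f$, the sum $\sum_{(x,x')}f(x,x')(\pi(x)-\pi(x'))$ equals the sum over all nodes of the level times the net supply. The latter is zero, and every term of the former is nonnegative. □

In our random networks, the nodes, supplies, demands and source–sink arcs are the same for all outcomes. A *probe* names a terminal and a hub and asks whether an arc joins them. A probe with a positive answer is a *hit*, and we then say that the arc and the hub are hit. A *strategy* is a deterministic rule that, for any sequence of answers so far, either stops or makes a new probe. We count only hits.

**Lemma 2.2.** *A call to Oracle MINC for $G(N)$ can be answered by probes, at most one of which is a hit.*

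*Proof.* Scan all left–right pairs in order of cost, using the fixed order for ties. Probe each pair whose status is unknown, and stop at the first pair that is an edge. □

The same proof applies to a graph made of several graphs $G(N)$ and additional known edges.

## 3 A Hard Family of Networks

In this section we construct random networks with $O(4^h)$ nodes in which finding the arcs used by every flow takes $\Omega(h4^h)$ hits.

### 3.1 Construction of Blocks

For integers $h\ge0$ and $m\ge\max\{h,1\}$, we define a random network $N(h,m)$ on a given set of $2^hm$ hubs. We call it a *block of height $h$*.

If $h\le1$, the block has one source of supply 1, one sink of demand 1, and an arc between them. It has no other arcs.

Let $h\ge2$, and put $K=2^{h-1}$ and $I=\{0,\dots,K-1\}$. Let $\mathcal J$ be the family of dyadic intervals $\{a2^j,\dots,(a+1)2^j-1\}\subseteq I$ with $0\le j\le h-2$. An index $k\in I$ *selects* the maximal members of $\mathcal J$ that do not contain $k$. We use two properties of this notion.

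- The intervals selected by $k$ partition $I\setminus\{k\}$, and there is one of each size $1,2,\dots,K/2$.
- Each $J\in\mathcal J$ is selected by exactly $|J|\le K/2$ indices.

We first build the block on $2Km$ *positions* $u(k,i)$ and $v(k,i)$, where $k\in I$ and $0\le i<m$. The positions serve as hubs until Step 4.

**Construction of $N(h,m)$**

**Step 1:** (Children) For each $J\in\mathcal J$, with $|J|=2^j$, take a copy of $N(j,m-1)$ on the hubs $\{u(k,i)\mid k\in J,\ i\ge1\}$ and another on $\{v(k,i)\mid k\in J,\ i\ge1\}$. They are the *$u$-child* and the *$v$-child* of $J$. All children are independent and have disjoint terminal sets. Their terminals and arcs belong to the block. An index selects a child if it selects its interval.

Let $F$ be the total supply of the $u$-children not selected by an index $k$. This number does not depend on $k$, and it is the same for $v$-children. It is positive because $k$ does not select $\{k\}$.

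**Step 2:** (New terminals) For each $k\in I$, add a source $s_k$ and a sink $t_k$ with supply and demand $KF$. Add also a source $\bar s_k$ and a sink $\bar t_k$ with supply and demand $F$. Add the following arcs for each $k$:

- $(s_k,\bar t_{k'})$ and $(\bar s_{k'},t_k)$ for all $k'\ne k$;
- for each $u$-child not selected by $k$, arcs from $s_k$ to all its sinks and from all its sources to $\bar t_k$;
- for each $v$-child not selected by $k$, arcs from $\bar s_k$ to all its sinks and from all its sources to $t_k$;
- $(s_k,u(k,i))$ and $(v(k,i),t_k)$ for $0\le i<m$.

**Step 3:** (Key arcs) Choose $\kappa\in I$ uniformly at random. For each $k\ne\kappa$, add the *key arc* $(u(k,0),t_k)$.

**Step 4:** (Naming the hubs) Assign the given hubs to the positions by a uniformly random bijection.

All random choices are independent. The $K$ hubs at the positions $u(k,0)$ are the *keys* of the block. They belong to no child. A child selected by $\kappa$ is simply called *selected*.

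**Lemma 3.1.** *A block of height $h$ has at most $2\cdot4^h$ terminals and total supply at most $2^{h^2}$.*

*Proof.* Both claims hold for $h\le1$. For $h\ge2$ there are $2^{h-j}$ children of height $j$. By induction, the number of terminals is at most

$$2^{h+1}+\sum_{j=0}^{h-2}2^{h-j}\cdot2\cdot4^j=4^h.$$

There are $2K-2$ children of each kind, and each has supply at most $W'=2^{(h-2)^2}$. Thus $F\le(2K-2)W'$, and the total supply is at most $(2K-2)(K^2+K+2)W'$. This is $16$ for $h=2$. For $h\ge3$ it is at most $4K^3W'=2^{h^2-h+3}\le2^{h^2}$. □

### 3.2 Flows in a Block

In this subsection, we identify arcs that every flow must use. The outermost block is called *active*, and so is every selected child of an active block. The key arcs of active blocks are called *essential*.

**Lemma 3.2.** *Every outcome of $N(h,m)$ has a flow, and every flow is positive on all essential arcs.*

*Proof.* We use induction on $h$, the case $h\le1$ being clear. Assign levels as follows.

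| Level | Nodes |
|---|---|
| 0 | $s_\kappa$; $\bar t_k$ for $k\ne\kappa$; sinks of unselected $u$-children; all $u(\kappa,i)$ |
| 1 | terminals and hubs of selected $u$-children |
| 2 | sources of unselected $u$-children; $\bar t_\kappa$ |
| 3 | $s_k$, $u(k,0)$ and $t_k$ for $k\ne\kappa$ |
| 4 | $\bar s_\kappa$; sinks of unselected $v$-children |
| 5 | terminals and hubs of selected $v$-children |
| 6 | $t_\kappa$; $\bar s_k$ for $k\ne\kappa$; sources of unselected $v$-children; all $v(\kappa,i)$; all $v(k,0)$ |

Since the selected intervals partition $I\setminus\{\kappa\}$, every node receives exactly one level. Each level is balanced. For levels 0 and 6 this is the identity $KF=(K-1)F+F$. For levels 2 and 4 it is the definition of $F$, and for the others it is immediate.

We check that no arc goes upward. The arcs of a selected child stay in one level. In an unselected $u$-child, the sources have level 2, the hubs level 0 or 1, and the sinks level 0. In an unselected $v$-child, the sources have level 6, the hubs level 5 or 6, and the sinks level 4. The remaining arcs are incident with new terminals:

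- Arcs leaving $s_\kappa$ end in level 0, and arcs entering $t_\kappa$ start in level 6.
- For $k\ne\kappa$, arcs leaving $s_k$ end in level at most 3. The key arc into $t_k$ starts in level 3, and all other arcs into $t_k$ start in level at least 4.
- Arcs entering $\bar t_\kappa$ start in level 2 or 3, and arcs leaving $\bar s_\kappa$ end in level 3 or 4.
- For $k\neq\kappa$, the sink $\bar t_k$ is in the lowest level and the source $\bar s_k$ is in the highest.

By Lemma 2.1, a flow uses only arcs inside levels. Hence each $t_k$ with $k\ne\kappa$ receives its whole demand through its key arc. The arcs inside levels 1 and 5 are exactly the arcs of the selected children, and these children have disjoint node sets. A flow therefore restricts to a flow of each selected child. By induction, it is positive on all essential arcs.

For existence, we treat the levels separately. In each of the levels 0 and 4, a single source has arcs to all sinks. In each of the levels 2 and 6, a single sink has arcs from all sources. Level 3 consists of the paths $s_k,u(k,0),t_k$. Levels 1 and 5 have flows by induction. □

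### 3.3 Counting the Hits

We first study one block $N(h,m)$ with $h\ge2$. Its *completion* is obtained by adding the missing arc $(u(\kappa,0),t_\kappa)$. The completion, together with the assignment of hubs to positions, is independent of $\kappa$. The next lemma shows that keys cannot be hit much faster than other hubs, although negative probes are free.

**Lemma 3.3.** *Suppose that a strategy stops at its $q$-th hit at the latest. On the completion of $N(h,m)$, the expected number of keys that it hits is at most $3q/(m-1)$.*

*Proof.* We show that for every $k\in I$ and $1\le i<m$,

$$\Pr[u(k,0)\text{ is hit}]\le3\Pr[u(k,i)\text{ or }v(k,i)\text{ is hit}]. \qquad (2)$$

Condition on the network built on the positions, and on the hubs assigned to all positions other than these three. The remaining three hubs form a fixed set $Y$, and they are assigned to the three positions uniformly at random.

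Consider the *null run*, in which probes at $Y$ are answered negatively and all other probes truthfully. It does not depend on the assignment of $Y$. The actual run makes the same probes as the null run up to and including its first hit at $Y$. Call a probe *special* if its hub is in $Y$ and its terminal is $s_k$ or $t_k$. The key $u(k,0)$ can be hit only by a special probe.

Suppose that the null run has no special probe. Then the first hit at $Y$, if there is one, is not at the key. So the event on the left of (2) implies the event on the right.

Otherwise, consider the first special probe of the null run, and let $x$ be its hub. With probability $1/3$, the hub $x$ occupies $u(k,i)$ if the terminal is $s_k$, or $v(k,i)$ if the terminal is $t_k$. In that event the actual run hits $Y$ at this probe or earlier, and its first hit at $Y$ is not at the key. The right side of (2), under our conditioning, is then at least 1.

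This proves (2). Sum it over $k$ and $i$. The positions on the right are all distinct, and at most $q$ hubs are hit. Thus $m-1$ times the expected number of keys hit is at most $3q$. □

A hit in a block is called *wasted* if its terminal does not belong to a selected child.

**Lemma 3.4.** *Run any strategy on $N(h,m)$, and let $\varphi$ be the fraction of the $K-1$ key arcs added in Step 3 that it hits. Let $q$ be a positive integer, and put $\eta=3q/(K(m-1))$. Then the expected number of wasted hits is at least*

$$\frac q2\,(\mathbb E[\varphi]-5\eta).$$

*Proof.* Let $R$ be the run of the strategy on the completion, cut off at the $q$-th hit. It is independent of $\kappa$. Let $X$ be the number of keys hit in $R$, so that $\mathbb E[X]\le\eta K$ by Lemma 3.3. Let $Z$ be the event that $R$ hits $u(\kappa,0)$, and let $L$ be the event that $R$ has $q$ hits. By independence, $\Pr[Z]=\mathbb E[X]/K\le\eta$.

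If $Z$ does not occur, then $R$ never probes the missing arc, and so $R$ is an initial part of the actual run. If $L$ does not occur either, then $R$ is the whole actual run. Since $K\ge2$, we obtain

$$\mathbb E[\varphi]\le\Pr[L]+\Pr[Z]+\frac{\mathbb E[X]}{K-1}\le\Pr[L]+3\eta.$$

Now fix the completion. Each terminal belongs to at most one child, and each child is selected with probability at most $1/2$. Hence, when $L$ occurs, on average at least $q/2$ hits of $R$ have their terminals outside the selected children. These are wasted hits of the actual run unless $Z$ occurs. The expected number of wasted hits is therefore at least

$$\frac q2\Pr[L]-q\Pr[Z]\ \ge\ \frac q2(\mathbb E[\varphi]-5\eta).\qquad\square$$

We now add up the wasted hits over the active blocks. For a block $P$ of height at least 2 occurring in the construction, write $K_P$ for its parameter $K$ and $\varphi_P$ for the fraction of its own $K_P-1$ key arcs that are hit. Put

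$$S_h=\sum_PK_P,\qquad \Phi=\frac1{S_h}\sum_PK_P\varphi_P,$$

where both sums run over the active blocks of height at least 2. Thus $\Phi$ is a weighted fraction of the essential arcs that are hit.

The number $S_h$ is not random. We have $S_0=S_1=0$ and $S_h=2^{h-1}+2\sum_{j\le h-2}S_j$ for $h\ge2$. Hence $S_2=2$ and $S_h=S_{h-1}+2S_{h-2}+2^{h-2}$ for $h\ge3$. Induction gives $S_h\ge(h-1)2^{h-3}$. We put

$$H_h=2^{h-9}S_h\ \ge\ 2^{-12}(h-1)4^h. \qquad (3)$$

**Theorem 3.5.** *Let $h\ge8$. For every strategy on $N(h,2^h)$, the expected number of hits is at least $H_h(\mathbb E[\Phi]-1/8)$.*

*Proof.* Let $P$ be a block of height $h'\ge2$ in the construction, with second parameter $m'$. Charge a hit to $P$ if $P$ is active and the terminal of the hit belongs to $P$ but to no selected child of $P$. The active blocks containing a given terminal form a chain, and only the last of them can be charged. So each hit is charged at most once.

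Condition on all random choices except those made in $P$ and its descendants. This determines whether $P$ is active, the hub set of $P$, and the answers to all probes at terminals outside $P$. The block $P$ is still distributed as $N(h',m')$, and the given strategy induces a strategy on it.

Apply Lemma 3.4 with $q=2^{h-8}K_P$. The recursion has depth at most $h/2$, so $m'-1\ge2^{h-1}$ and $5\eta\le15/128<1/8$. If $P$ is active, its conditional expected charge is thus at least $2^{h-9}K_P$ times the conditional expectation of $\varphi_P-1/8$. Averaging and summing over $P$, we find that the expected number of hits is at least

$$2^{h-9}\,\mathbb E\Big[\sum_{P\text{ active}}K_P(\varphi_P-1/8)\Big]=H_h(\mathbb E[\Phi]-1/8).\qquad\square$$

## 4 Application — Calls to the Two Oracles

By Lemma 3.1, the graph $G(N(h,2^h))$ has at most $4^{h+1}$ vertices. Its capacities lie in $\{1,\dots,2^{h^2}\}$ and are the same for all outcomes. It has no isolated vertex.

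### 4.1 The Trade-off

A call to Oracle MINB may reveal much about one network. We therefore combine many networks in such a way that each call concerns only one of them.

Let $h\ge8$ and $n\ge4^{h+3}$, and put $r=\lfloor n/4^{h+1}\rfloor$. Take independent copies $G_1,\dots,G_r$ of $G(N(h,2^h))$, with left sides $L_i$ and right sides $R_i$. Join every vertex of $L_i$ to every vertex of $R_j$ whenever $i>j$. Add isolated vertices of capacity 1 to obtain a graph $G$ on $n$ vertices.

**Lemma 4.1.** *Every optimal packing of $G$ is positive on the edges given by the essential arcs of all $r$ copies.*

*Proof.* By Lemma 3.2, some packing saturates all vertices of all copies. Hence every optimal packing does so. The set $L_1$ is adjacent only to $R_1$, and $w(L_1)=w(R_1)$. So no edge from another copy to $R_1$ is used. Repeating this argument for $L_2,L_3,\dots$ shows that no edge between copies is used. The packing thus gives a flow in each copy, and Lemma 3.2 applies. □

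Let $\mathcal B_a$ be the family of sets

$$R_1\cup\dots\cup R_{a-1}\cup C\cup L_{a+1}\cup\dots\cup L_r,$$

where $C$ is a minimal cover of $G_a$. This family depends only on the edges of $G_a$.

**Lemma 4.2.** *The minimal covers of $G$ are exactly the members of $\mathcal B_1\cup\dots\cup\mathcal B_r$.*

*Proof.* A member of $\mathcal B_a$ covers each copy. It also covers the edges between $L_i$ and $R_j$ for $i>j$, since $i>a$ or $j<a$. It is minimal because its intersection with each copy is a minimal cover of that copy.

Conversely, let $B$ be a cover. Let $a$ be the largest index with $L_a\not\subseteq B$, or $a=1$ if there is none. Then $B$ contains $L_i$ for all $i>a$ and $R_j$ for all $j<a$. Since $B$ also covers $G_a$, it contains a member of $\mathcal B_a$. □

We say that a call to Oracle MINB *exposes* copy $i$ if its answer is not in $\bigcup_{a\ne i}\mathcal B_a$. By Lemma 4.2, each call exposes at most one copy. If a call does not expose copy $i$, its answer is the first minimizer in $\bigcup_{a\ne i}\mathcal B_a$, which can be computed without knowing $G_i$.

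**Theorem 4.3.** *Let $h\ge8$ and $n\ge4^{h+3}$. Suppose that an algorithm finds an optimal fractional packing, with probability at least $2/3$, in every bipartite graph on $n$ vertices with capacities in $\{1,\dots,2^{h^2}\}$. If it uses $b\le n/4^{h+3}$ calls to Oracle MINB and $c$ calls to Oracle MINC, then*

$$c\ \ge\ 2^{-20}(h-1)\,n-n.$$

*Proof.* Run the algorithm on the random graph $G$, answering Oracle MINC by probes as in Lemma 2.2. When it outputs a nonnegative vector $y$ on vertex pairs, use Carathéodory's theorem to reduce the support to at most $n$ pairs without changing $\sum_Ey_E\chi_E$. This needs no oracle, and it turns an optimal packing into an optimal packing. Then probe every pair in the support whose status is still unknown.

Let $X_i$ be the number of hits in copy $i$ during this whole process. We have

$$\sum_i\mathbb E[X_i]\le c+n. \qquad (4)$$

By Lemma 4.1, if the algorithm succeeds, then all essential arcs of every copy are hit.

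Let $\beta_i$ be the probability that copy $i$ is ever exposed. Since $r\ge n/(8\cdot4^h)$, we have $\sum_i\beta_i\le b\le r/6$.

Fix $i$, the random choices of the algorithm, and all copies other than $G_i$. Define a strategy on copy $i$ by simulating the above process with two changes. Each call to Oracle MINB is answered by the first minimizer in $\bigcup_{a\ne i}\mathcal B_a$, and the simulation stops once it has made $\lfloor H_h/8\rfloor$ hits in copy $i$. If incorrect answers make the simulation fail or run forever without another probe, the strategy stops.

Theorem 3.5 gives $\mathbb E[\Phi]\le1/4$ for this strategy. Hence it hits all essential arcs of copy $i$ with probability at most $1/4$.

Suppose that the actual process succeeds, never exposes copy $i$, and has $X_i\le H_h/8$. Then the strategy makes the same hits in copy $i$ as the actual process, so it hits all essential arcs. This event therefore has probability at most $1/4$. Removing the conditioning, we obtain

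$$\Pr[X_i>H_h/8]\ \ge\ \frac23-\frac14-\beta_i.$$

The right sides sum to at least $5r/12-r/6=r/4$. By (3) and (4),

$$c+n\ \ge\ \frac{rH_h}{32}\ \ge\ 2^{-20}(h-1)\,n.\qquad\square$$

Choosing the largest $h$ with $4^{h+3}(b+1)\le n$ gives the bound (1).

**Corollary 4.4.** *There is a constant $\delta>0$ with the following property. If an algorithm for optimal fractional packing in ideal clutters on $n$ vertices uses $b\le\delta n-1$ calls to Oracle MINB, then it uses at least $\delta n\log(n/(b+1))$ calls to Oracle MINC. This holds already for bipartite graphs with integral capacities of $O(\log^2(n/(b+1)))$ bits.*

Theorem 4.3 also applies to small capacities. For each constant $\gamma$, a sufficiently large constant $h$ shows that $c\le\gamma n$ forces $b=\Omega(n)$, even with capacities bounded in terms of $\gamma$. The choice $h=\lfloor\sqrt{\log n}\rfloor$ gives $c=\Omega(n\sqrt{\log n})$ for capacities at most $n$, whenever $b\le n^{1-\varepsilon}$ for a fixed $\varepsilon>0$.

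The order $\Omega(n)$ for $b$ is best possible on bipartite graphs. Their edges have two vertices, so the procedure in [12, Section 3.1] computes a packing capacity with at most two calls to Oracle MINB. Matsuoka's scheme then uses $O(n)$ calls of each kind.

### 4.2 Oracle MINC Alone

In this subsection, we determine the order of the number of calls for bipartite graphs when Oracle MINB is absent. We first extend the lower bound to the optimal value.

**Lemma 4.5.** *Computing $\tau(w)$ for bipartite graphs with Oracle MINC alone takes $\Omega(n\log n)$ calls, even for integral capacities of $O(\log^2n)$ bits.*

*Proof.* Take the largest $h$ with $4^{h+1}\le n$. Let $G$ be an outcome of $G(N(h,2^h))$, padded with isolated vertices, and let $e$ be the edge of an essential arc. Every optimal packing of $G$ uses $e$ by Lemma 3.2. Since $G-e$ is also bipartite, it has a strictly smaller value of $\tau(w)$.

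Answer the calls by probes. With the same random choices, the runs on $G$ and $G-e$ coincide unless $e$ is hit in the run on $G$. The value for $G$ is returned with probability at least $2/3$ on $G$, and with probability at most $1/3$ on $G-e$. Thus $e$ is hit with probability at least $1/3$.

This holds for every outcome and every essential arc, so $\mathbb E[\Phi]\ge1/3$. Apply Theorem 3.5 for each fixing of the algorithm's random choices and take the average. By Lemma 2.2, the expected number of calls is at least $5H_h/24=\Omega(n\log n)$. □

For the upper bound we use the center-of-gravity method, as in [4]. We apply it to convex hulls of $0/1$ points, so that the count does not depend on $w$. We need Grünbaum's theorem [8]: a half-space whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume.

**Lemma 4.6.** *For every bipartite graph and every $w\in\mathbb R^V_+$, an optimal fractional packing can be found deterministically with $O(n\log n)$ calls to Oracle MINC.*

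*Proof.* Start with $S=\{0,1\}^V$ and $\mathcal E'=\emptyset$. While $S\ne\emptyset$, let $l$ be the centroid of $\operatorname{conv}S$ in its affine hull, and obtain an edge $E$ from Oracle MINC for $l$.

- If $l(E)<1$, add $E$ to $\mathcal E'$ and keep only the points $x\in S$ with $x(E)\ge1$.
- Otherwise, keep only the points $x\in S$ with $w^\top x<w^\top l$.

In the second case $l$ is a fractional cover, so $w^\top l\ge\tau(w)$ by ideality. The characteristic vector of a cover of the final set $\mathcal E'$ can be discarded only in the second case. Hence every cover of $\mathcal E'$ has capacity at least $\tau(w)$. Since $\mathcal E'$ is itself bipartite, it has a packing of total multiplicity $\tau(w)$. We compute one without further calls.

To count the iterations, consider the *normalized volume* of a $d$-dimensional lattice polytope. This is $d!$ times its volume with respect to the lattice of integer points in its affine hull. It is a positive integer, and it equals $n!$ for the cube. It is monotone under inclusion, even between different dimensions. Indeed, adjoining a lattice point outside the affine hull multiplies it by the lattice height of that point, which is a positive integer.

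The dimension of $\operatorname{conv}S$ drops at most $n+1$ times, counting the last iteration. In every other iteration, the retained points lie strictly on one side of a hyperplane through $l$. By Grünbaum's theorem, the normalized volume is then multiplied by at most $1-1/e$. So there are $O(n+\log n!)=O(n\log n)$ iterations. □

Combining Corollary 4.4 with Lemmas 4.5 and 4.6, we obtain the following theorem.

**Theorem 4.7.** *Fix $\varepsilon>0$. Consider bipartite graphs on $n$ vertices with arbitrary nonnegative capacities, and algorithms with unlimited computation and at most $n^{1-\varepsilon}$ calls to Oracle MINB. Finding an optimal fractional packing takes $\Theta(n\log n)$ calls to Oracle MINC, for both deterministic and randomized algorithms. Without Oracle MINB, the same holds for computing $\tau(w)$.*

## 5 Conclusions

We have shown that the linear number of clutter minimizations in Matsuoka's scheme depends on the second oracle. Any algorithm with $O(n)$ calls to Oracle MINC needs $\Omega(n)$ calls to Oracle MINB. With at most $n^{1-\varepsilon}$ calls to Oracle MINB, it needs $\Omega(n\log n)$ calls to Oracle MINC. Both statements are tight for bipartite graphs with arbitrary capacities.

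Our bounds do not determine the least number of calls to Oracle MINB for ideal clutters with large edges. The construction also relies on unequal capacities, so it gives no superlinear bound for maximum cardinality matching.
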